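# Limits of Observation in Context-aware Trace Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The context-aware trace contracts of Hähnle, Kamburjan and Scaletta are written in a fixed-point logic whose observation quantifier records the value of a program variable inside a trace. No recursion variable may occur free in the scope of that quantifier. We show that over any infinite domain of values this restriction costs expressive power, whichever predicates are available. A property of file operations is definable with one offending quantifier, but not without. Under the restriction, its $d$-fold unfolding needs exactly $d+1$ nested observations. Lifting the restriction still leaves a gap: a second property remains undefinable, although a single recursion parameter defines it. Finally, $k+1$ simultaneously live observations are stronger than $k$, with or without the restriction. Over a finite domain with a test for each value, one level of observation always suffices.

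## 1 Introduction

A trace contract describes the states and events of a procedure's execution. A *context-aware* trace contract (CAT) [6] also describes what happens before the call and after it. To relate data at different moments, CATs use the *observation quantifier* $\mho\,x\ \mathbf{as}\ y.\Phi$, which stores the current value of program variable $x$ in $y$ for use within $\Phi$.

The logic of CATs has least fixed points, but recursion may not pass through an observation. Its recursion variables also lack the parameters they had in the predecessor logic [2]. It is not evident that either choice loses anything, because conjunction can often move a recursive call out of a quantifier. Hähnle et al. leave the comparison of their quantifier with other observation constructs to future work.

**Main Contribution.** Let $\mathcal L_{\mathrm{CAT}}$ be the logic of [6]. Let $\mathcal L_{\mathrm{rec}}$ permit recursion under observation, and let $\mathcal L_{\mathrm{par}}$ also permit observed values as recursion parameters. Over an infinite domain we prove that, in expressive power,

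$$\mathcal L_{\mathrm{CAT}}\ \subsetneq\ \mathcal L_{\mathrm{rec}}\ \subsetneq\ \mathcal L_{\mathrm{par}}.$$

One offending quantifier gives the first separation, and one parameter gives the second. Within $\mathcal L_{\mathrm{CAT}}$, each further level of nested observation adds power, and so does each further live observation. Hence there is no normal form that bounds either number.

**Setting.** Traces are finite. The separating formulas use only the four file events of [6] and compare file descriptors only for equality. The lower bounds hold for arbitrary predicates, and they survive the addition of negation on subformulas without free recursion variables.

**Approach.** We build traces with tables at the start, a large array of bits in the middle, and a few $\mathsf{close}$ events at the end. The closed files select table rows, and the rows address one bit of the array. When a formula cuts the trace behind a table, neither part reveals the selected rows. Unless the formula has observed a value from that table, it learns too little about the array. The theorems follow from three ways in which a formula runs out of observations.

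**Summary of Contributions and Structure.** Sect. 2 reviews earlier work. Sects. 3 and 4 define traces and logics, and Sect. 5 gives the separating specifications. Sect. 6 states the theorems, Sect. 7 applies them to contracts, and Sect. 8 concludes. All proofs are in the appendix.

## 2 State of the Art

**Traces and Fixed Points.** Bubel et al. [2] introduced trace contracts with parameterized fixed points. Gurov and Hähnle [5] showed that a logic with binary state relations, chop and fixed points defines the exact trace set of every recursive program over global variables. Our results concern specifications that are not tied to one implementation. Without data, these logics are essentially conjunctive grammars [8].

**Binders and Data.** The observation quantifier resembles the freeze quantifier of temporal logic [4]. The closest earlier result is by Praveen and Srivathsan [9]: in regular expressions with binding, the nesting of bindings and iteration gives a strict hierarchy. Those expressions have no conjunction. With conjunction, their separating languages need only one level of observation (see Example 2).

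Tan [11] uses reachability to separate pebble automata by their number of pebbles. In the trace logic, following a single forward chain of values also needs only one level. Colcombet and Manuel [3] study hierarchies in a fixed-point logic that navigates between equal values and has neither observations nor chop. We know of no earlier hierarchy theorem for a logic that combines binders with conjunction, chop and recursion.

**Lower Bound Techniques.** Neven, Schwentick and Vianu [7] applied communication arguments to automata over infinite alphabets. Our counting lemma follows the level-by-level style of lower bounds for pointer jumping on trees, such as that of Viola and Wigderson [12]. The use of Ramsey's theorem [10] to neutralize predicates is standard.

## 3 Program Traces

A *state* maps the finitely many program variables to values in $\mathsf{Val}$. A *trace* is a finite, non-empty sequence of *elements*, each of them a state or an event marker. The *chop* of two traces is defined when the first ends in the state that starts the second. It concatenates them and keeps one copy of that state.

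Fix an initial state $\sigma$ and write $\sigma_v=\sigma[\mathtt{file}\mapsto v]$.

**Definition 1 (Letter, Word).** For $e\in\{\mathsf{open},\mathsf{close},\mathsf{read},\mathsf{write}\}$ and $v\in\mathsf{Val}$, the *letter* $e[v]$ is the three-element trace $\sigma_v\ e(v)\ \sigma_v$. A *word* is a concatenation of letters.

In the language Async of [6], the statements `file = v; e(file)` append exactly $e[v]$ to the trace.

**Example 1.** In our running example, a data file is opened directly after a *lock*. The data file is *committed* if its lock is closed at some later time. Consider

$$\mathsf{open}[\kappa_1]\,\mathsf{open}[a]\ \mathsf{open}[\kappa_2]\,\mathsf{open}[b]\ \ \mathsf{read}[a]\,\mathsf{read}[b]\ \ \mathsf{open}[g]\,\mathsf{write}[g]\ \ \mathsf{close}[\kappa_1]\,\mathsf{close}[\kappa_2].$$

The committed files $a$ and $b$ are *merged*, that is, read one directly after the other. The result goes to $g$.

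## 4 Three Logics for Trace-based Specification

### 4.1 Syntax and Semantics

Formulas follow the grammar of [6, Sect. 4]:

$$\Phi::=A\mid X\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\Phi\cdot\Phi\mid\Phi\ast\!\ast\,\Phi\mid\mu X.\Phi\mid\mho\,x\ \mathbf{as}\ y.\Phi$$

A formula denotes a set of traces. The connectives denote intersection, union, concatenation, chop and least fixed point. A trace satisfies $\mho\,x\ \mathbf{as}\ y.\Phi$ if it starts with a state $\sigma'$ and satisfies $\Phi$ with $y$ bound to $\sigma'(x)$.

The atoms $A$ are first-order predicates $\lceil P\rceil$ on single states, events, and tests that a single element is not among given events. For instance, $\mathsf{open}(y)$ denotes the traces $\sigma'\ \mathsf{open}(v)\ \sigma'$ where $v$ is the value of $y$. Every atom of [6] denotes traces of at most five elements.

As in [6], the definable *gap* $\cdot\cdot$ denotes all traces, and $\overset{\mathsf{read}}{\cdot\cdot}$ denotes those without a $\mathsf{read}$ event. Chops next to a gap are omitted. We abbreviate $\mho\,\mathtt{file}\ \mathbf{as}\ y$ to $\mho y$, and $(\mho y.\,e(y))$ to $e(\_)$.

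**Definition 2 (The Logics).**

- $\mathcal L_{\mathrm{rec}}$ consists of all formulas of the grammar.
- $\mathcal L_{\mathrm{CAT}}$ consists of those that obey the *restriction*: no subformula $\mho\,x\ \mathbf{as}\ y.\Phi$ has a free recursion variable.
- $\mathcal L_{\mathrm{par}}$ extends $\mathcal L_{\mathrm{rec}}$ with fixed points $(\mu X(\bar y).\Phi)(\bar z)$ and calls $X(\bar z)$, where $\bar y,\bar z$ are logical variables. As in [2], such an $X$ denotes a function from values to trace sets.

The wording in [6] forbids all recursion variables under $\mho$, but the examples there put gaps, which are fixed points, under $\mho$. We therefore take it to mean free occurrences. Our lower bounds also cover the literal reading.

**Example 2.** The clause $\mho f.\,\mathsf{open}(f)\cdot X\cdot\mathsf{close}(f)$ violates the restriction. On words it is equivalent to

$$\big(\mho f.\,\mathsf{open}(f)\cdot\!\cdot\,\mathsf{close}(f)\big)\ \wedge\ \big(\mathsf{open}(\_)\cdot X\cdot\mathsf{close}(\_)\big),$$

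which obeys it. So nested matching of unboundedly many values does not separate the logics.

### 4.2 Measures and Extensions

**Definition 3 (Depth, Width).** The *depth* of a formula of $\mathcal L_{\mathrm{rec}}$ is the maximal nesting of $\mho$. Assume that bound variables are distinct. An observation variable is *live* in a subformula $\Psi$ if it is free in $\Psi$, or live in the binder of a recursion variable that is free in $\Psi$. The *width* is the maximal number of variables live in a subformula.

Our lower bounds apply to a larger class of formulas.

**Definition 4 (Extended Formula).** An *extended* formula may use as an atom any set of traces of at most five elements. The set may depend arbitrarily on the values of observation variables. An extended formula may also negate subformulas that have no free recursion variable.

This includes every interpretation of the predicates, as well as the binary state relations of [5].

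## 5 Specifying File Provenance

The following formulas say that the first file opened is written later, and that a trace starts with a lock that is closed later and continues with $\Psi$:

$$\begin{aligned}
\mathit{Hit}&=\mho y.\,\mathsf{open}(y)\cdot\!\cdot\,\mathsf{write}(y)\cdot\!\cdot\\
\mathit{Pick}(\Psi)&=\big(\mho y.\,\mathsf{open}(y)\cdot\!\cdot\,\mathsf{close}(y)\cdot\!\cdot\big)\ \wedge\ \big(\mathsf{open}(\_)\cdot\Psi\big)
\end{aligned}$$

For $r\ge2$ and $\bar a=a_1,\dots,a_{r-1}$, the next formula leads from the opening of a file $b$ to a merge of $\bar a$ with $b$:

$$\mathit{Link}(\bar a)=\big(\mho b.\,\mathsf{open}(b)\cdot\!\cdot\,\mathsf{read}(b)\big)\ \wedge\ \big(\cdot\!\cdot\,\mathsf{read}(a_1)\cdot\ldots\cdot\mathsf{read}(a_{r-1})\cdot\mathsf{read}(\_)\big)$$

A *step* picks $r$ committed files, the first of them before any read, and continues after a merge of these files:

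$$\mathit{Step}_r(\Psi)=\ \overset{\mathsf{read}}{\cdot\cdot}\ \Theta_1,\qquad
\begin{aligned}\Theta_p&=\mathit{Pick}\big(\mho a_p.\,\mathsf{open}(a_p)\cdot\!\cdot\,\Theta_{p+1}\big)\quad(p<r),\\ \Theta_r&=\mathit{Pick}\big(\mathit{Link}(\bar a)\cdot\Psi\big).\end{aligned}$$

**Definition 5 (Flow, Join).**

$$\begin{aligned}
\mathit{Flow}&=\mu X.\,(\mathit{Hit}\vee\mathit{Step}_2(X)), &\qquad \mathit{Join}_r&=\mathit{Step}_r(\mathit{Hit}),\\
\mathit{Flow}_0&=\mathit{Hit}, & \mathit{Flow}_{d+1}&=\mathit{Hit}\vee\mathit{Step}_2(\mathit{Flow}_d).
\end{aligned}$$

$\mathit{Flow}$ says that a chain of merges of committed files leads to a file that is written. It has depth 2 and width 1, and only $\mho a_1$ violates the restriction. The unfolding $\mathit{Flow}_d$ implies $\mathit{Flow}$, lies in $\mathcal L_{\mathrm{CAT}}$, and has depth $d+1$ and width 1. The formula $\mathit{Join}_r$ lies in $\mathcal L_{\mathrm{CAT}}$ and has width $r-1$.

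**Example 3.** The word of Example 1 satisfies $\mathit{Flow}_1$. Without its last letter it does not satisfy $\mathit{Flow}$.

The last specification follows two files at once. They are copied in turn to committed files, and the final copies are merged.

**Definition 6 (Relay).**

$$\mathit{Relay}=\mho a_0.\,\mathsf{open}(a_0)\cdot\Big(\mu X(a).\ \mho b.\,\mathsf{open}(b)\cdot\!\cdot\,\mathsf{read}(a)\cdot\big((\mathsf{read}(b)\cdot\mathit{Hit})\vee\mathit{Pick}(X(b))\big)\Big)(a_0)$$

## 6 Expressiveness

To cover call contexts, we allow a fixed trace on each side of a word.

**Definition 7 (Frame).** A *frame* is a pair $\pi,\pi'$ of possibly empty traces. A set $F$ of formulas *confuses* the words $w,w'$ in this frame if each formula of $F$ holds for both or for neither of $\pi w\pi'$ and $\pi w'\pi'$.

In the following theorems, $F$ is any finite set of closed extended formulas, and the frame is arbitrary.

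**Theorem 1 (Depth).** *Let $\mathsf{Val}$ be infinite and $d\ge0$. If the formulas of $F$ obey the restriction and have depth at most $d$, then $F$ confuses a word that satisfies $\mathit{Flow}_d$ with a word that violates $\mathit{Flow}$.*

*Hence $\mathit{Flow}$ is not definable in $\mathcal L_{\mathrm{CAT}}$, and the least depth at which $\mathcal L_{\mathrm{CAT}}$ defines $\mathit{Flow}_d$ is exactly $d+1$.*

Under the restriction, then, plain unfolding has optimal depth. No use of fixed points, further variables or predicates saves even one level.

**Theorem 2 (Parameters).** *Let $\mathsf{Val}$ be infinite. If $F$ consists of extended $\mathcal L_{\mathrm{rec}}$ formulas, then it confuses a word that satisfies $\mathit{Relay}$ with one that does not. Hence $\mathit{Relay}$ is not definable in $\mathcal L_{\mathrm{rec}}$.*

The reason is that observations in $\mathcal L_{\mathrm{rec}}$ form a bounded stack. A recursive call can discard an old observation only together with all newer ones, whereas $\mathit{Relay}$ must always keep a recent one.

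**Theorem 3 (Width).** *Let $\mathsf{Val}$ be infinite and $k\ge0$. If $F$ consists of extended $\mathcal L_{\mathrm{rec}}$ formulas of width at most $k$, then it confuses a word that satisfies $\mathit{Join}_{k+2}$ with one that does not. Hence width $k+1$ is strictly more expressive than width $k$, both in $\mathcal L_{\mathrm{CAT}}$ and in $\mathcal L_{\mathrm{rec}}$.*

The assumption on $\mathsf{Val}$ cannot be dropped.

**Proposition 1 (Finite Domains).** *Let $\mathsf{Val}$ be finite, with a literal $v$ and a predicate $y\doteq v$ for each value. Then every closed formula of $\mathcal L_{\mathrm{par}}$ is equivalent to a formula of $\mathcal L_{\mathrm{CAT}}$ of depth at most 1.*

Reading $e[v]$ as label $e$ with datum $v$, we can also compare the logics with the automata that underlie freeze quantifiers [4].

**Corollary 1.** *On words over an infinite domain, both $\mathcal L_{\mathrm{CAT}}$ and $\mathcal L_{\mathrm{rec}}$ are incomparable with one-way alternating automata with two or more registers.*

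## 7 Contracts

A CAT consists of a pre-trace, an internal behavior and a post-trace, which may share observations. This structure does not circumvent the lower bounds.

For a word $w$, let $s_w$ be the straight-line code that produces $w$ and then resets `file` to its initial value. Let $P_w$ be the program

```
m() { s_w; return }
{ file; m() }
```

**Corollary 2.** *Let $\mathsf{Val}$ be infinite, with a literal for each value. For every finite set of CATs for `m` there are words $w$ satisfying $\mathit{Flow}$ and $w'$ violating it such that `m` adheres to exactly the same of these CATs in $P_w$ and in $P_{w'}$.*

*The same holds if $s_w$ is moved from the body of `m` to just before or just after its call. With $\mathit{Relay}$ in place of $\mathit{Flow}$, it holds even for contracts written in $\mathcal L_{\mathrm{rec}}$.*

Thus no CAT expresses $\mathit{Flow}$, whether as a guarantee of a procedure or as a demand on its past or future.

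## 8 Conclusion

Over infinite domains, recursion under observation and recursion parameters each add expressive power to the logic of CATs. Depth and width give hierarchies in that logic that are strict at every level. File operations alone witness all four facts, and richer predicates change none of them.

**Future Work.** We do not know whether $\mathcal L_{\mathrm{CAT}}$ contains the alternating automata with one register. The axiomatization of observation quantifiers, also raised in [6], is not addressed here. Over infinite domains, it cannot proceed by reduction to equivalent formulas of bounded depth or width.

## A Appendix

In A.1–A.6, $\mathsf{Val}$ is infinite, and $F$ and the frame $\pi,\pi'$ are fixed. Let $\Phi$ be the disjunction of $F$, with distinct bound variables. Let $s$ be its number of subformula occurrences, and let $d$ bound its depth. Lengths count elements.

### A.1 Derivations

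A *statement* about a trace $\tau$ is a tuple $(\Psi,o,i,j)$. Here $\Psi$ is a subformula occurrence of $\Phi$, and $[i,j]$ is an interval of positions. The *stack* $o$ is a non-decreasing list of state positions, all at most $i$, with one entry for each quantifier that encloses $\Psi$.

The statement is *true* if $\tau_i\dots\tau_j$ satisfies $\Psi$, where observation variables are read from the states in $o$ and free recursion variables denote their binders. The *root statements* assert the formulas of $F$ on the whole trace, with empty stack.

A *split* is a pair $(c,c')$ in $[i,j]$. For concatenation we require $c'=c+1$. For chop we require that $c'=c$ is a state position. Statements are derived as follows.

| $\Psi$ | $(\Psi,o,i,j)$ is derived from |
|---|---|
| atom | nothing, if it is true |
| $\Psi_1\wedge\Psi_2$ (or $\Psi_1\vee\Psi_2$) | both (or one) of $(\Psi_1,o,i,j)$ and $(\Psi_2,o,i,j)$ |
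| $\Psi_1\cdot\Psi_2$ or $\Psi_1\ast\!\ast\,\Psi_2$ | $(\Psi_1,o,i,c)$ and $(\Psi_2,o,c',j)$, for a split $(c,c')$ |
| $\mho\,x\ \mathbf{as}\ y.\Psi_1$ | $(\Psi_1,o\,i,i,j)$, if $\tau_i$ is a state |
| $\mu X.\Psi_1$ | $(\Psi_1,o,i,j)$ |
| $X$ | $(\mu X.\Psi_1,o',i,j)$, where $o'$ is the prefix of $o$ that belongs to the binder |
| $\neg\Psi_1$ | nothing, if $(\Psi_1,o,i,j)$ is false |

We call all statements in the right column *premises*, including the one in the last row. Under the restriction, $o'=o$ in the rule for $X$.

**Lemma 1.** *A statement is true if and only if it has a finite derivation.*

*Proof.* The rules are sound by the semantics and by fixed-point unfolding.

For the converse, call a trace *good* for a subformula and stack if each of its occurrences in $\tau$ that forms a statement with them forms a derivable one. We show by induction on $\Psi$ that if each free recursion variable denotes traces good for its binder, then all traces that satisfy $\Psi$ are good for $\Psi$. For $\mu X.\Psi_1$, the induction hypothesis makes the set of good traces a pre-fixed point, so it contains the least fixed point. Every other case is one application of the corresponding rule. ∎

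No negation separates a recursion variable from its binder, so only the last rule changes the number of enclosing negations. In an *induction on derivations* we treat subformulas under more negations first, and then induct on the height of derivations.

We use Ramsey's theorem [10] in the following form. Given finitely many relations on an infinite set, there is an infinite linearly ordered subset on which each relation depends only on the order and equalities among its arguments.

On a framed word, the truth of an atom depends on at most $d$ observed states and five further elements. Each of these is one of finitely many frame elements, or has the form $\sigma_v$ or $e(v)$. The atoms of $\Phi$ thus give finitely many relations on $\mathsf{Val}$. Let $H$ be a Ramsey set for them that omits the values occurring in $\sigma$ and in the frame. From now on, all letters take their values from $H$.

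The *view* of a statement lists the states observed by its live variables, followed by the elements of its interval.

**Lemma 2.** *Two statements about framed words have the same truth value if they have the same subformula and their views differ by an order-preserving renaming of values in $H$.*

*Proof.* Following premises from a statement $S$, we reach only subintervals of its interval. Each live variable that we meet either is live in $S$ with the same position, or observes a position in that interval. So a derivation can be copied to the other statement, by induction on derivations. Atoms keep their truth value by the choice of $H$. ∎

### A.2 Test Words

Let $\Gamma_1,\dots,\Gamma_D$ be finite non-empty sets, let $\Gamma$ be their product, and put $n_t=|\Gamma_1\times\dots\times\Gamma_t|$, with $n_0=1$. For an *address* $\gamma\in\Gamma$ and a *labeling* $\beta:\Gamma\to\{0,1\}$, each proof uses words

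$$w(\gamma,\beta)=L_0L_1\cdots L_D\ C\ Z,\qquad Z=Z_1\cdots Z_D,$$

with the following properties.

- The words $L_t$ depend on neither $\gamma$ nor $\beta$. The word $L_0$ may be empty.
- Each level $t\ge1$ has its own locks, which occur only in $L_t$ and $Z_t$. The word $Z_t$ closes a fixed number of them, selected by $\gamma_t$, in increasing order.
- For fixed sequences $\mathit{head}(u)$ of $\mathsf{read}$ letters,
$$C=\prod_{u\in\Gamma}\mathit{head}(u)\ \mathsf{open}[g_u^1]\ \mathsf{open}[g_u^0]\ \mathsf{open}[v_*]\ \mathsf{open}[v_*]\ \mathsf{write}[g_u^{\beta(u)}].$$
The values $g_u^0,g_u^1$ and $v_*$ occur nowhere else.

Different names denote different values of $H$. We choose them so that, among the values used, $g_u^0$ and $g_u^1$ are neighbors, and the locks of each level are consecutive and ordered lexicographically by their indices.

All traces $\pi\,w(\gamma,\beta)\,\pi'$ of one family have the same length and the same state positions. The truth value of a statement is therefore a function of $(\gamma,\beta)$. A statement *avoids* a segment if neither its stack nor its interval contains a position of that segment. Put $z=|Z\pi'|$.

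**Lemma 3.**

*(a) A statement that avoids $C$ does not depend on $\beta$.*

*(b) A statement that avoids $Z_t$ or avoids $L_t$ does not depend on $\gamma_t$.*

*(c) Under the restriction, a statement whose stack has $d$ entries, none in $C$, does not depend on $\beta$.*

*Proof.* In (a) and in the first case of (b), the view does not change. If a statement avoids $L_t$, it sees locks of level $t$ only in $Z_t$. A change of $\gamma_t$ renames these in an order-preserving way, so Lemma 2 applies.

In (c), no further quantifier can be entered, and the rule for $X$ keeps the stack. By induction on derivations it suffices to consider atoms with this stack. Five consecutive elements that meet $\mathsf{write}[g_u^{\beta(u)}]$ meet no other occurrence of $g_u^0$ or $g_u^1$, because six elements lie in between. The two values are neighbors, so Lemma 2 applies again. ∎

### A.3 Selection and Transfer

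A *probe* is a Boolean function of $(\gamma,\beta)$. It has *weight* $\omega$ *at level* $t\in\{1,\dots,D\}$ if, for any fixed $\gamma_{t+1},\dots,\gamma_D$, it yields at most $\omega n_t$ different functions of $\beta$ as $\gamma_1,\dots,\gamma_t$ vary. In particular, a probe that does not depend on $\gamma_{l+1},\dots,\gamma_t$ has weight $n_l/n_t$ at level $t$.

**Lemma 4 (Selection).** *Consider finitely many probes, each with a level and a weight at that level. If the weights sum to less than 1, then there are $\gamma,\beta,\beta'$ with $\beta(\gamma)=1$ and $\beta'(\gamma)=0$ such that every probe agrees on $(\gamma,\beta)$ and $(\gamma,\beta')$.*

*Proof.* Let $\omega_t$ be the total weight at levels above $t$. For $t=D,\dots,0$ we fix $\gamma_{t+1},\dots,\gamma_D$ and a set $B_t$ of labelings such that:

1. For all $\gamma_1,\dots,\gamma_t$, every probe of level above $t$ is constant on $B_t$.
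2. The members of $B_t$ have at least $2^{(1-\omega_t)n_t}$ different *sections* $u\mapsto\beta(u,\gamma_{t+1},\dots,\gamma_D)$, where $u\in\Gamma_1\times\dots\times\Gamma_t$.

Let $B_D$ contain all labelings. Given $B_t$, keep one labeling for each section. The probes of level $t$ yield at most $(\omega_{t-1}-\omega_t)n_t$ Boolean functions of $\beta$. By the pigeonhole principle, all of them are constant on a subset $B_{t-1}$ with at least $2^{(1-\omega_{t-1})n_t}$ sections.

A section is determined by its $|\Gamma_t|$ restrictions to the values of $\gamma_t$, and $n_t=n_{t-1}|\Gamma_t|$. So for some value of $\gamma_t$ there are at least $2^{(1-\omega_{t-1})n_{t-1}}$ different restrictions. Fix this value.

At $t=0$ there are at least $2^{1-\omega_0}>1$ sections. Hence $\beta(\gamma)$ takes both values on $B_0$. ∎

A statement is *spanning* if $i$ lies before $C$ and $j$ after $C$. A split of a spanning statement is a *$t$-exit* if $c'$ lies after $L_t$ and $c$ lies before $Z$. The *$t$-exit bit* of the statement says whether some $t$-exit has two true premises. The definitions give two facts.

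**(E1)** The left premise of a $t$-exit avoids $Z$. The interval of its right premise lies after $L_t$.

**(E2)** In any other split, one premise avoids $C$. The other is spanning, and starts at $i$ or within $\pi L_0\cdots L_t$.

**Lemma 5 (Transfer).** *Let $\mathcal T$ be a set of spanning statements, and choose for each of them a level that determines its exits. Suppose that for $(\gamma,\beta)$ and $(\gamma,\beta')$:*

1. *the exit bits of all statements in $\mathcal T$ agree;*
2. *every premise of a statement in $\mathcal T$, except possibly those of exits, lies in $\mathcal T$ or has the same truth value in both cases.*

*Then every statement in $\mathcal T$ has the same truth value in both cases.*

*Proof.* We use induction on derivations. By symmetry, let $S\in\mathcal T$ be true for $\beta$. It is not an atom, since its interval has more than five elements. If its derivation ends with an exit, then $S$ is true for $\beta'$ by condition 1. Otherwise the premises of the last rule keep their truth values, by condition 2 and the induction hypothesis. So the same rule applies for $\beta'$. ∎

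By Lemma 3(a), premises that avoid $C$ always satisfy condition 2.

### A.4 Proof of Theorem 1

We first define *tree words*, with parameters $r\ge2$ and $T_1,\dots,T_D\ge r$. Let $\Gamma_t$ consist of the $r$-element subsets of $\{1,\dots,T_t\}$. A *node of level* $t\le D$ is an element of $\Gamma_1\times\dots\times\Gamma_{t-1}$, and a *leaf* is an element of $\Gamma$. The word $L_0$ and the head of the single node of level 1 are empty. For $p_1<\dots<p_r$, put

$$\begin{aligned}
\mathit{head}(u,\{p_1,\dots,p_r\})&=\mathsf{read}[f_{u,p_1}]\cdots\mathsf{read}[f_{u,p_r}],\\
L_t&=\prod_{u\text{ of level }t}\Big(\mathit{head}(u)\prod_{p=1}^{T_t}\mathsf{open}[\kappa_{t,p}]\ \mathsf{open}[f_{u,p}]\Big),\\
Z_t&=\prod_{p\in\gamma_t}\mathsf{close}[\kappa_{t,p}].
\end{aligned}$$

Let $w_u$ be the suffix of $w(\gamma,\beta)$ after $\mathit{head}(u)$. For the node of level 1 this is the whole word.

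**Lemma 6.** *The word $w_u$ satisfies $\mathit{Hit}$ if and only if $u$ is a leaf with $\beta(u)=1$. For closed $\Psi$, it satisfies $\mathit{Step}_r(\Psi)$ if and only if $u$ has a level $t\le D$ and $w_{(u,\gamma_t)}$ satisfies $\Psi$.*

*Proof.* The word $w_u$ starts by opening a lock or, for a leaf, $g_u^1$. Locks are never written, and $g_u^1$ is written exactly if $\beta(u)=1$. This proves the first claim.

The only closed files are the $\kappa_{t,p}$ with $p\in\gamma_t$. So $\mathit{Pick}$ applies exactly in front of the committed files, which are the $f_{u',p}$ with $u'$ of some level $t$ and $p\in\gamma_t$.

Suppose that $w_u$ satisfies $\mathit{Step}_r(\Psi)$. The first pick precedes every read in $w_u$. Hence $u$ is not a leaf, and $a_1=f_{u,p}$ for some $p$. Let $t$ be the level of $u$. The match of $\mathit{Link}$ ends with $r$ consecutive reads of committed files, the first of which is $a_1$. The maximal runs of reads are the heads, and each has $r$ letters. So these reads form $\mathit{head}(u,\gamma_t)$, and $\Psi$ holds for the remaining suffix.

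Conversely, pick the files $f_{u,p}$ with $p\in\gamma_t$ in increasing order. Since $\mathit{head}(u,\gamma_t)$ occurs later, this gives a match. ∎

Take $r=2$ and $D=d$. By Lemma 6 and the fixed-point equation, $w(\gamma,\beta)$ satisfies $\mathit{Flow}_d$ if $\beta(\gamma)=1$, and violates $\mathit{Flow}$ if $\beta(\gamma)=0$. For $d=0$ the theorem now follows from Lemma 3(c). Let $d\ge1$.

**Statements.** For a stack $o$, let $t(o)$ be the least $t\in\{1,\dots,d\}$ such that no entry of $o$ lies in $L_t$. If there is none, put $t(o)=d+1$. Let $\mathcal T$ consist of the spanning statements $(\Psi,o,i,j)$ with $t(o)\le d$ and $i$ in $\pi L_1\cdots L_{t(o)}$. For such a statement we use the $t(o)$-exits. The root statements lie in $\mathcal T$.

**Weights.** Let $t=t(o)$. By (E1), the left premise of an exit avoids $Z_t$. The right premise avoids $L_t$, because $o$ has no entry there. By Lemma 3(b), the exit bit does not depend on $\gamma_t$, so it has weight $1/\binom{T_t}{2}$ at level $t$.

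Put $q_t=|\pi L_1\cdots L_{t-1}|$. All entries of $o$ are among the first $q_t$ positions, and $|L_t|\le6n_{t-1}(T_t+1)$. So the number of statements in $\mathcal T$ with $t(o)=t$ is at most

$$s\,(q_t+1)^d\,\big(q_t+6n_{t-1}(T_t+1)\big)\,z,\qquad z=6d+|\pi'|.$$

Once $T_1,\dots,T_{t-1}$ are fixed, this bound is linear in $T_t$ and independent of the later parameters. Choose $T_1,\dots,T_d$ in turn so that it is less than $\binom{T_t}{2}/d$. The exit bits then have total weight less than 1. Let $\gamma,\beta,\beta'$ be given by Lemma 4.

**Transfer.** It remains to check condition 2 of Lemma 5.

- For $\wedge,\vee,\neg,\mu$ and $X$, the stack and the interval are unchanged. For $X$ this uses the restriction.
- For a split that is not an exit, (E2) shows that one premise avoids $C$ and the other lies in $\mathcal T$.
- A quantifier extends $o$ by $i$, which cannot decrease $t(o)$. If the new value is at most $d$, the premise lies in $\mathcal T$. Otherwise its stack has $d$ entries, one in each $L_t$, and Lemma 3(c) applies.

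So the root statements agree, and $F$ confuses $w(\gamma,\beta)$ with $w(\gamma,\beta')$. ∎

### A.5 Proof of Theorem 2

**Words.** Let $M\ge2$ be a parameter, $D=M(d+3)^{d+1}$ and $\Gamma_t=\{0,1\}^2$. An address is then a pair $(u_1,u_2)$ of bit strings of length $D$. With $\gamma_t=(p_1,p_2)$, put

$$\begin{aligned}
L_0&=\mathsf{open}[f_{1,\varepsilon}]\ \mathsf{open}[f_{2,\varepsilon}],\\
L_t&=\prod_{\alpha=1,2}\ \prod_{u\in\{0,1\}^{t-1}}\ \prod_{p=0,1}\mathsf{read}[f_{\alpha,u}]\ \mathsf{open}[\kappa_{t,\alpha,p}]\ \mathsf{open}[f_{\alpha,up}],\\
\mathit{head}(u_1,u_2)&=\mathsf{read}[f_{1,u_1}]\ \mathsf{read}[f_{2,u_2}],\\
Z_t&=\mathsf{close}[\kappa_{t,1,p_1}]\ \mathsf{close}[\kappa_{t,2,p_2}].
\end{aligned}$$

We claim that $w(\gamma,\beta)$ satisfies $\mathit{Relay}$ exactly if $\beta(\gamma)=1$. Suppose $X(f_{1,u_1})$ is evaluated on the suffix that starts with $\mathsf{open}[f_{2,u_2}]$, where $|u_1|=|u_2|=t-1$. Initially this holds with $t=1$.

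If $t\le D$, then $f_{1,u_1}$ is read exactly twice, both times in the first half of $L_t$. Each read is followed by the opening of a lock, and exactly one of these locks is closed. The only way to continue is with $X(f_{2,u_2})$ at $\mathsf{open}[f_{1,u_1p_1}]$. In the same way, the second half of $L_t$ forces $X(f_{1,u_1p_1})$ at $\mathsf{open}[f_{2,u_2p_2}]$.

After level $D$ we have $(u_1,u_2)=\gamma$, and $f_{1,u_1}$ is read only as the first letter of a head. The only possible match is $\mathit{head}(\gamma)$ followed by $\mathit{Hit}$. It succeeds exactly if $\beta(\gamma)=1$, which proves the claim.

**Statements.** A position has *level* $t$ if it lies in $L_t$, and level 0 if it lies in $\pi$. We have $|L_t|=18\cdot2^t$ for $t\ge1$. So at most $K2^t$ positions have level at most $t$, where $K=|\pi|+36$.

Consider stacks whose entries lie before $C$. The level $l(o)$ of a stack is that of its last entry, or 0 if it is empty. Its *horizon* is

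$$h(o)=(d+3)\,l(o)+M.$$

A stack is *tame* if the level of each entry is less than the horizon of the stack below that entry. Prefixes of tame stacks are tame. Since a stack has at most $d$ entries, every tame stack satisfies

$$h(o)\le M\big(1+(d+3)+\dots+(d+3)^d\big)\le D.$$

Consider the spanning statements $(\Psi,o,i,j)$ with tame $o$. Those in which the level of $i$ is less than $h(o)$ form $\mathcal T$, and we use their $D$-exits. The others are *stale*. The root statements lie in $\mathcal T$.

**Weights.** Our probes are the truth values of the stale statements and the exit bits of $\mathcal T$. Fix $\Psi,o,j$, and write $l=l(o)$ and $h=h(o)$.

A stale statement with $i$ of level $t\ge h\ge l+2$ avoids $L_{l+1},\dots,L_{t-1}$. By Lemma 3(b) it has weight $4^{l+1-t}$ at level $t-1$. The sum over all $i$ is at most

$$\sum_{t\ge h}K2^t\,4^{l+1-t}=8K\,4^l\,2^{-h}.$$

By (E1) and Lemma 3(b), an exit bit does not depend on $\gamma_{l+1},\dots,\gamma_D$. It has weight $4^{l-D}$ at level $D$. There are at most $K2^D$ choices of $i$, so these bits contribute at most $K4^l2^{-D}\le K4^l2^{-h}$.

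At most $s\,(K2^l)^d\,z$ triples $(\Psi,o,j)$ have $l(o)=l$. The total weight is therefore at most

$$\sum_{l\ge0}s\,z\,(K2^l)^d\cdot9K\,4^l\,2^{-(d+3)l-M}\ =\ 18\,s\,z\,K^{d+1}\,2^{-M}.$$

Since $z=6D+|\pi'|$ is linear in $M$, this is less than 1 for large $M$. Let $\gamma,\beta,\beta'$ be given by Lemma 4.

**Transfer.** Every premise of a statement in $\mathcal T$ has a tame stack. Indeed, a quantifier pushes $i$, whose level is below the horizon, and the rule for $X$ passes to a prefix. By (E2), a premise that does not belong to an exit thus avoids $C$, lies in $\mathcal T$, or is stale. Stale statements agree because they are probes. By Lemma 5, $F$ confuses $w(\gamma,\beta)$ with $w(\gamma,\beta')$. ∎

### A.6 Proof of Theorem 3

Use tree words with $D=1$, $r=k+2$ and $T_1=T$. By Lemma 6, $w(\gamma,\beta)$ satisfies $\mathit{Join}_r$ exactly if $\beta(\gamma)=1$. Let $\mathcal T$ consist of all spanning statements, with their 1-exits. By (E2), condition 2 of Lemma 5 holds.

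Fix $S\in\mathcal T$. The left premises of its exits do not depend on $\gamma$. The view of a right premise contains locks only in $Z_1$ and in the at most $k$ states observed by the live variables of $S$. By Lemma 2, it depends on $\gamma$ only through the comparisons between the $r$ closed locks and the files of those states that belong to $L_1$. These comparisons have at most $3^{rk}$ outcomes. So the exit bit of $S$ has weight $3^{rk}/\binom{T}{k+2}$ at level 1.

Statements that differ only in the stack entries of variables that are not live have the same exit bit. Hence there are at most $s\,(|\pi|+6T)^{k+1}z$ different exit bits, where $z=3r+|\pi'|$. Their total weight is $O(1/T)$, which is less than 1 for large $T$. Lemmas 4 and 5 give the two words. ∎

### A.7 Further Proofs

*Proof of Proposition 1.* Working from the outside in, replace each quantified formula $\mho\,x\ \mathbf{as}\ y.\Psi$ by

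$$\bigvee_{v\in\mathsf{Val}}\big(\mho\,x\ \mathbf{as}\ y.\lceil y\doteq v\rceil\big)\ast\!\ast\ \Psi[y\backslash v].$$

Likewise, replace each parameterized fixed point by a finite system with one equation for each tuple of parameter values. The least solution of a finite monotone system can be written with nested least fixed points [1]. The only remaining quantifiers are the displayed tests, which contain neither recursion variables nor other quantifiers. ∎

*Proof of Corollary 1.* An alternating automaton accepts the words of $\mathit{Relay}$ by keeping $a$ and $b$ in two registers, whose roles it swaps in each round. It guesses the ends of gaps. It checks each lock, and finally $\mathit{Hit}$, in a separate branch that may overwrite a register. By Theorem 2, this set of words is not definable in $\mathcal L_{\mathrm{rec}}$.

Conversely, consider the $\mathcal L_{\mathrm{CAT}}$ formula

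$$\mu X.\big((\mathsf{open}(\_)\cdot\mathsf{close}(\_))\vee(\mathsf{open}(\_)\cdot X\cdot\mathsf{close}(\_))\big).$$

On words with a single value $v$, it defines the non-regular set $\{\mathsf{open}[v]^n\,\mathsf{close}[v]^n: n\ge1\}$. On such words, an alternating register automaton is a finite alternating automaton and accepts a regular set. ∎

*Proof of Corollary 2.* For each of the three placements of $s_w$, the program has a single trace $\pi w\pi'$. Since `file` is reset, the frame does not depend on $w$. Neither does the identifier of the one call of `m`.

By the definition of trace adherence [6, Sect. 5.4], this call adheres to a contract exactly if the trace satisfies one formula. That formula is assembled from the parts of the contract with atoms, concatenation and observation quantifiers. It lies in $\mathcal L_{\mathrm{CAT}}$, or in $\mathcal L_{\mathrm{rec}}$, if the parts do. Apply Theorem 1, or Theorem 2, to the finite set of these formulas. ∎
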